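# How Much Can Symmetry Help Sharpness-Aware Learning? The Optimal Entropy Bound for Quotients by Compact Orthogonal Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharpness-aware teleportation rests on the idea that learning becomes easier on the quotient of the parameter space by a symmetry group. We determine how large this gain can be for compact orthogonal groups. If the quotient has dimension $q$, then for every radius $\rho$ below an absolute constant, the unit ball contains at least $\binom{q+\lceil 1/\rho\rceil}{q}^{c}$ orbits at mutual distance greater than $\rho$. The constant $c>0$ is absolute, and signed permutations attain the bound up to the value of $c$. This identifies the best sharpness-aware generalization rate that any such group can offer, in the worst case over bounded invariant losses. It also shows that these quotients lose at most a constant factor in dimension under Gromov–Hausdorff limits. The proof uses published consequences of the classification of finite simple groups.

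## 1. Introduction

Modern models generalize with far fewer samples than parameters, and two properties of the loss landscape are often offered as explanations. The first is flatness, which sharpness-aware minimization [2] promotes by minimizing the worst loss within a radius $\rho$. The second is symmetry: many parameters describe the same model, and teleportation [3] moves between them.

Truong et al. [1] combine the two in Riemannian Sharpness-Aware Teleportation (RSAT). They argue that restricting the search to the quotient $\mathcal M/G$ improves generalization. However, the complexity term in their bound is of order $\sqrt{\dim\mathcal M/n}$ and does not involve $G$. Their work thus raises a basic question: *how much can a symmetry group reduce the complexity of a parameter space?*

Dimension alone does not answer it. A finite group removes no dimensions, yet it can make the quotient very thin. The relevant quantity is the number of orbits that can be told apart at radius $\rho$, and bounding it from below for all groups is difficult. Finding just two well-separated orbits on a sphere was a question of Grove, settled by the diameter gap theorem of Gorodski, Lange, Lytchak and Mendes [4] and, for finite groups, by Green [5].

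In this work, we find the optimal lower bound at every sufficiently small radius. Our contributions are:

- For every compact orthogonal group with a $q$-dimensional quotient, the quotient of the unit ball has entropy at least $c\log\binom{q+\lceil1/\rho\rceil}{q}$. Signed permutations are optimal up to a constant factor.
- We deduce matching statistical bounds, in the worst case over bounded invariant losses. At a fixed radius, the sample size can fall from $q$ to $\log q$, but no further. When $\rho\le 1/q$, every group needs order $q$ samples or more.
- We give versions for Stiefel, Grassmann and SPD manifolds, and a non-collapsing theorem for quotients of balls.

## 2. Preliminaries

### 2.1 Notations and formulation

Let $V\ne0$ be a finite-dimensional Euclidean space and $G\le O(V)$ a closed subgroup, with identity component $G^0$. Unless stated otherwise, the parameter space $\mathcal M$ is the closed unit ball of $V$. We write $\mathcal B_x(r)$ for the closed ball of radius $r$ about $x$. The letters $c,C$ denote positive absolute constants that may change from line to line.

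A loss $\ell(\theta,z)\in[0,1]$ is *invariant* if $\ell(g\theta,z)=\ell(\theta,z)$ for all $g\in G$. Let $L_{\mathcal D}$ be its mean under a distribution $\mathcal D$, and $L_{\mathcal S}$ its mean over $n$ independent samples. The RSAT objective, with metric balls as neighborhoods, is

$$L^\rho_{\mathcal S}(\theta)=\inf_{g\in G}\ \sup_{\theta'\in\mathcal M\cap\mathcal B_{g\theta}(\rho)}L_{\mathcal S}(\theta').$$

We define $L^\rho_{\mathcal D}$ likewise. Since the action is isometric, the inner supremum does not depend on $g$.

### 2.2 Quotient spaces

The quotient has metric $d_G(x,y)=\min_g|gx-y|$ and dimension $q=\dim V-\max_x\dim Gx$. The action need not be free. Since $q$ is also the Hausdorff dimension of $V/G$, any subspace that meets every orbit has dimension at least $q$.

A set is *$\rho$-separated mod $G$* if its pairwise $d_G$-distances exceed $\rho$. Let $P_G(\rho)$ be the largest size of such a subset of $\mathcal M$. Its logarithm is the *entropy*. Put

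$$\Lambda(q,\rho)=\log\binom{q+\lceil1/\rho\rceil}{q}\asymp\begin{cases}\rho^{-1}\log(2q\rho),&1/q\le\rho\le1,\\ q\log\big(2/(q\rho)\big),&\rho\le1/q.\end{cases}$$

Multiplying $q$ or $\rho$ by a constant changes $\Lambda$ by at most a constant factor.

### 2.3 Definitions of specific actions

**Sorting.** The signed permutations of $\mathbb R^s$ have as their quotient the *sorting cone* $\{a_1\ge\dots\ge a_s\ge0\}$, with its Euclidean metric.

**Definition 1.** A *sorting frame* for $G$ is an orthonormal system $v_1,\dots,v_s$ such that $\sum_j|\langle gv_i,v_j\rangle|\le1$ for every $i$ and every $g\in G$.

**Classical groups.** For $\mathbb F=\mathbb R,\mathbb C,\mathbb H$, write $f=\dim_{\mathbb R}\mathbb F$ and let $U(d,\mathbb F)$ be the unitary group. The classical groups $SO(d),SU(d),Sp(d)$ act on their *natural modules* $\mathbb F^d$. Their *quadratic modules* are:

- the traceless Hermitian matrices over $\mathbb F$, and the skew-Hermitian matrices over $\mathbb R$ or $\mathbb H$, under $X\mapsto\sigma X\sigma^*$;
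- the complex symmetric and complex skew-symmetric matrices, under $X\mapsto \sigma X\sigma^\top$.

Each quadratic module has real dimension $(1+o(1))$ times that of the group, as $d\to\infty$. The *deleted permutation module* of $\mathrm{Alt}(d)$ consists of the vectors in $\mathbb R^d$ with sum zero. We use the same names for the irreducible constituents of the complexifications of these modules.

## 3. Motivation

**Sorting makes quotients thin.** A sorted vector is described to accuracy $\rho$ by about $1/\rho$ bits on each dyadic range of indices. Singular values give matrices the same description. We want to show that no group compresses more efficiently.

**Counting volume is not enough.** If $G$ is small compared with $V$, then neighborhoods of orbits have small volume and there are many separated orbits. But let $O(d)$ act on a symmetric matrix together with $j$ vectors, where $1\ll j\ll d$. Then $q\asymp dj$ is much smaller than $\dim G$. Taken separately, the matrix and the vectors contribute only about $d$ and $j^2$ dimensions, so most of the quotient records their relative position.

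**Anchoring the group.** We fix a matrix with evenly spaced eigenvalues as an anchor. A group element that moves it only slightly is nearly banded, and such elements can move the vectors in few ways. In the example, this exposes a constant fraction of the $dj$ dimensions at radius $j/d$. In general, anchoring takes over at the radius where sorting stops being sufficient.

## 4. Methodology

Our main result is the following. Its proof is in Appendix B.6.

**Theorem 1.** *There are absolute constants $c,C,\rho_0>0$ such that, for every closed $G\le O(V)$ with $q=\dim V/G$ and every $0<\rho\le\rho_0$,*

$$c\,\Lambda(q,\rho)\ \le\ \log P_G(\rho)\ \le\ q\log(1+2/\rho).$$

*For the signed permutations of $\mathbb R^q$, we have $\log P_G(\rho)\le C\Lambda(q,\rho)$.*

The general upper bound is standard, and the trivial group attains it up to a constant factor. The lower bound comes from two propositions, proved in Appendices B.2 and B.5.

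**Proposition 1.** *Let $\rho\le1/12$. The signed permutations of $\mathbb R^s$ have entropy $\asymp\Lambda(s,\rho)$. Every group with a sorting frame of size $s$ has at least this entropy.*

**Proposition 2.** *There are absolute constants $c_0,c_1>0$ such that every closed $G\le O(V)$ has a sorting frame whose size $s$ satisfies the following. Either $s\ge c_0q$, or, with $\delta_0=\min\{1,q/s^2\}$,*

$$\log P_G(\rho)\ge c_1\,q\log(\delta_0/\rho)\qquad\text{for all }\rho\le c_1\delta_0.$$

Standard arguments, given in Appendix B.7, turn Theorem 1 into a statement about learning.

**Theorem 2.** *Let $\rho$ be below a sufficiently small absolute constant, and put $\gamma=\min\{1,\sqrt{\Lambda(q,\rho)/n}\}$.*

*(a) For every closed $G\le O(V)$ there is an invariant $(1/\rho)$-Lipschitz loss in $[0,1]$ such that every learning rule $\hat\theta$ satisfies, for some $\mathcal D$,*

$$\mathbb E\,L_{\mathcal D}(\hat\theta)\ge\min_\theta L^\rho_{\mathcal D}(\theta)+c\gamma.$$

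*Moreover, $\mathbb E\sup_\theta\,[L_{\mathcal D}(\theta)-L_{\mathcal S}^\rho(\theta)]\ge c\gamma$ for some $\mathcal D$.*

*(b) For the signed permutations of $\mathbb R^q$, every invariant loss in $[0,1]$ and every $\mathcal D$, with probability at least $1-\delta$ all $\theta\in\mathcal M$ satisfy*

$$L_{\mathcal D}(\theta)\le L^\rho_{\mathcal S}(\theta)+C\sqrt{\frac{\Lambda(q,\rho)+\log(1/\delta)}{n}}.$$

**Comparison to RSAT [1].** Part (b) shows that symmetry can improve the dimension term exponentially, even when it removes no dimensions. Part (a) shows that no compact orthogonal group and no algorithm can improve it further without more information about the loss.

**Comparison to the diameter gap [4].** That theorem gives two separated points in every nontrivial quotient of a sphere of dimension at least two. For large $q$, Corollary 1 below with $p=1$ gives $q^{c}$ points at a fixed separation, and the optimal order of entropy at every smaller one.

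## 5. Applications

### 5.1 Stiefel and Grassmann manifolds

Let $St(p,d)$ be the $d\times p$ matrices with orthonormal columns, with the Frobenius distance. Quotients of the Grassmann manifold correspond to groups containing $O(p)$.

**Corollary 1.** *Let $\mathcal M=St(p,d)$, let $G\le O(d)\times O(p)$ be closed, and let $q=\dim\mathcal M/G$. For $\rho\le\rho_0/4$,*

$$\log P_G(\rho)\ge c\,\Lambda(q,\rho)-p^2\log(3/\rho).$$

*Proof.* Every matrix in the unit ball of $\mathbb R^{d\times p}$ is $UA$, with $U\in\mathcal M$ and $\|A\|_F\le1$. A maximal $\rho$-separated subset of $\mathcal M/G$ and a $\rho$-net for $A$ give a $2\rho$-net of this ball mod $G$, of size at most $P_G(\rho)(3/\rho)^{p^2}$. Apply Theorem 1 at radius $4\rho$, using $\dim\mathbb R^{d\times p}/G\ge q$. ∎

For fixed $p$, the subtracted term is absorbed once $q$ and $1/\rho$ exceed a constant depending on $p$.

### 5.2 The SPD manifold

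The SPD manifold is complete, simply connected and nonpositively curved, in both the affine-invariant and log-Euclidean metrics. On any such manifold, a compact group of isometries fixes a point $o$. The map $\exp_o$ is an equivariant diffeomorphism that does not decrease distances. Hence the lower bound of Theorem 1 holds for the geodesic unit ball about $o$. So does Theorem 2(a), whose proof uses only a separated set.

### 5.3 Limits of quotients

**Corollary 2.** *Suppose quotients of Euclidean unit balls by compact orthogonal groups, of dimensions $q_i$, converge in the Gromov–Hausdorff sense to a compact space $X$. Then $(q_i)$ is bounded, and $X$ has lower box dimension at least $c\limsup q_i$.*

*Proof.* The entropy of $X$ at radius $\rho/2$ is finite and at least $c\limsup\Lambda(q_i,\rho)$. Fixing $\rho$ gives the first claim, and letting $\rho\to0$ gives the second. ∎

## 6. Ablation Studies

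**Arbitrary manifolds.** The quotient of the flat torus $\mathbb R^q/\mathbb Z^q$ by its $N$-torsion points has dimension $q$ and diameter tending to zero as $N\to\infty$. Some restriction on the manifold is therefore necessary.

**The constant factor.** Let the $N$-th roots of unity act independently on the coordinates of $\mathbb C^m$. The quotients have dimension $2m$, and their limit has dimension $m$. Thus Corollary 2 fails for $c>1/2$.

## 7. Conclusion

Among compact orthogonal symmetries with a given quotient dimension, sorting is the most efficient at every small radius, up to a constant factor. The statistical lower bound is a worst case over invariant losses, so a particular architecture may do better. The constants are not explicit, and their optimal values remain open.

## References

[1] T. Truong, H.-P. Nguyen, H. Luo, T. Pham, M. Harandi, D. Phung, T. Le. Sharpness-aware teleportation on Riemannian manifolds. arXiv:2309.17215.

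[2] P. Foret, A. Kleiner, H. Mobahi, B. Neyshabur. Sharpness-aware minimization for efficiently improving generalization. ICLR, 2021.

[3] B. Zhao, N. Dehmamy, R. Walters, R. Yu. Symmetry teleportation for accelerated optimization. NeurIPS, 2022.

[4] C. Gorodski, C. Lange, A. Lytchak, R. Mendes. A diameter gap for quotients of the unit sphere. J. Eur. Math. Soc., 2023. Numbering follows arXiv:1903.12619.

[5] B. Green. On the width of transitive sets: bounds on matrix coefficients of finite groups. Duke Math. J., 2020.

[6] A. Sah, M. Sawhney, Y. Zhao. The cylindrical width of transitive sets. arXiv:2101.11207.

[7] M. Collins. Bounds for finite primitive complex linear groups. J. Algebra, 2008.

[8] F. Lübeck. Small degree representations of finite Chevalley groups in defining characteristic. LMS J. Comput. Math., 2001.

[9] A. van der Vaart, J. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

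[10] S. Szarek. Nets of Grassmann manifold and orthogonal group. Proc. Research Workshop on Banach Space Theory, 1982.

[11] R. Vershynin. *High-Dimensional Probability*. Cambridge, 2018.

[12] G. Shen. Exploring the complexity of deep neural networks through functional equivalence. arXiv:2305.11417.

[13] R. Deng, G. Shen, T. Xiong. Sharp covering-number bounds for feedforward ReLU networks via parameter symmetries. arXiv:2611.15300.

[14] B. Tahmasebi, S. Jegelka. The exact sample complexity gain from invariances for kernel regression. NeurIPS, 2023.

[15] T. Miyagawa. Symmetry-quotient flatness and generalization. arXiv:2609.31634.

## Appendix A. Related Works

**Symmetry and generalization.** Parameter symmetries improve covering bounds for specific networks [12, 13]. The dimension and volume of a quotient govern the gain from invariance in kernel regression [14], and quotient flatness is related to generalization in [15]. Theorem 1 is instead a lower bound that is uniform in the group, the ambient dimension and the radius.

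**Geometry of orbit spaces.** Green [5] shows that every orbit of a finite group on the unit sphere of $\mathbb R^d$ has width $O(1/\sqrt{\log d})$, and [6] extends this to cylinders. Our proof borrows from [4, 5] the reduction to primitive actions, the use of block norms and singular values, and volume comparison for small groups. Lemma 4 is a version of the usual generalized Fitting subgroup argument, as in [5, 7]. The additional steps, in Lemmas 3 and 6–8, account for a constant fraction of the quotient dimension at the right radius.

## Appendix B. Proofs of Theorems and Propositions

### B.1 Elementary tools

We repeatedly use greedy selection. If each point of a finite set $F$ is within distance $\varepsilon$ of at most $A$ points of $F$, then $F$ has an $\varepsilon$-separated subset of size at least $|F|/A$. In particular, passing from a subgroup of index $A$ to the whole group costs a factor $A$ in cardinality and a factor $2$ in separation.

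Call an action *$(h,\delta)$-spread*, with constant $\eta\in(0,1]$, if some ball $\mathcal B_{x_0}(\delta)$ with $|x_0|\le1$ contains at least $e^{\eta h}$ points that are $\eta\delta$-separated mod the group. The condition is void when $h=0$. Unless specified, $\eta$ is absolute.

**Lemma 1.** *Let $F\subset\mathcal B_{x_0}(\delta)$ be $\eta\delta$-separated mod $G$. For $0<\tau\le1$, the ball $\mathcal B_{x_0}(\tau\delta)$ contains $|F|$ points that are $\tau\eta\delta$-separated. For each integer $J\ge1$, the ball $\mathcal B_{x_0}(2\delta)$ contains $|F|^J$ points that are $(\eta/20)^J\delta$-separated.*

*Proof.* We use an elementary case of Toponogov comparison. Fix $y$, and let $x,z$ be nearest to $y$ in their respective orbits. Then $\langle y-gy,x\rangle\ge0$ and $\langle y-gy,-gz\rangle\ge0$ for every $g$. Hence

$$|(1-\tau)(y-gy)+\tau(x-gz)|\ge\tau|x-gz|.$$

So contracting nearest representatives toward $y$ by a factor $\tau$ multiplies $d_G$ by at least $\tau$. Taking $y=x_0$ gives the first claim.

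For the second, put $\tau=\eta/20$ and build a tree whose first level is $F$. The children of a point $y$ on level $i$ are obtained by contracting $F$ toward $y$ by $\tau^i$. Inductively, all points lie in $\mathcal B_{x_0}(2\delta)$, the children of $y$ lie within $3\tau^i\delta$ of it, and its descendants lie within $4\tau^i\delta$. Leaves whose ancestors first differ on level $i$ have distance greater than $\tau^{i-1}\eta\delta-8\tau^i\delta=12\tau^i\delta$. ∎

A set of operators has *size $(\alpha,\beta)$* if, for every $\varepsilon\in(0,1)$, it has an $\varepsilon$-net in operator norm with at most $e^\beta\varepsilon^{-\alpha}$ elements. The classical groups and the groups $U(d,\mathbb F)$ have size $(\alpha,C(\alpha+1))$, where $\alpha$ is their dimension. Indeed, the exponential map is 1-Lipschitz and sends the ball of radius $\pi$ onto the identity component.

**Lemma 2.** *If $H\le O(D)$ has size $(0.9D,AD)$, then the unit ball contains at least $e^D$ points that are $\eta$-separated mod $H$, where $\eta>0$ depends only on $A$.*

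*Proof.* The $\eta$-neighborhood of an orbit in the unit ball is covered by $e^{AD}\eta^{-0.9D}$ balls of radius $2\eta$. By volume, a maximal separated set has at least $(2e^A\eta^{0.1})^{-D}$ points. ∎

Write $\|i\|_m$ for the distance from $i$ to $m\mathbb Z$. Counting integer displacement vectors of $\ell_1$-norm at most $m^2\delta$ gives

$$\#\Big\{\pi\in\mathrm{Sym}(m):\sum_i\|\pi(i)-i\|_m^2\le m^3\delta^2\Big\}\le\big(C(1+m\delta)\big)^m.\tag{1}$$

**Lemma 3.** *Suppose $G$ permutes the summands of an orthogonal decomposition $V=B_1\oplus\dots\oplus B_m$, and let $K$ be the subgroup preserving each summand. Let $|x_0|\le1$ and $\varepsilon\le\delta\le1$. If $F\subset\mathcal B_{x_0}(2\delta)$ is $\varepsilon$-separated mod $K$, then*

$$P_G(\varepsilon/8)\ge|F|\,\big(C(1+m\delta)\big)^{-m}.$$

*Proof.* Choose $t_i\in[0,m^{-1/2})$ so that $a_i=|x_{0,i}|+t_i$ is congruent to $im^{-3/2}$ modulo $m^{-1/2}$. Let $\phi$ increase the length of the $i$-th component by $t_i$, using any direction when that component is zero. For unit vectors $u,u'$,

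$$|(r+t)u-(r'+t)u'|^2=(r-r')^2+(r+t)(r'+t)|u-u'|^2.$$

Thus $\phi(F)$ is still $\varepsilon$-separated mod $K$. It lies in $\mathcal B_0(4)$.

If $|g\phi(x)-\phi(y)|\le\varepsilon/2$ with $x,y\in F$, the permutation induced by $g$ moves $(a_i)$ by at most $5\delta$. By (1), there are at most $(C(1+m\delta))^m$ such permutations. For fixed $x$, each allows at most one $y$. Select greedily and divide by $4$. ∎

### B.2 Proof of Proposition 1

For a sorting frame, the matrix $(|\langle gv_i,v_j\rangle|)$ is doubly substochastic. For $a,b$ in the sorting cone, Birkhoff's theorem and the rearrangement inequality give

$$\Big\langle g\sum a_iv_i,\sum b_jv_j\Big\rangle\le\langle a,b\rangle.$$

So the cone embeds in $V/G$, preserving distances and norms. It remains to estimate the entropy of its unit ball. Put $k=\lceil1/\rho\rceil$.

**Lower bound.** If $1/\rho\ge4s$, volume comparison gives at least $\rho^{-s}/(2^ss!)\ge(2s\rho)^{-s}$ separated points, which suffices.

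Otherwise, let $h$ be the largest power of two not exceeding $\min\{1/(12\rho),s/2\}$. Then $h\ge ck$, and there are $J\ge c\log(2+s/k)$ integers $j$ with $h\le2^j\le s/2$. Split each corresponding range $[2^j,2^{j+1})$ into $h$ equal intervals, indexed by $0\le l<h$. Given bits $\omega_{jl}$, put

$$a_i=2^{-j/2}\Big(1-\frac{l+\omega_{jl}}{4h}\Big)$$

on interval $(j,l)$. Put $a_i=h^{-1/2}$ for $i<h$, and $a_i=0$ elsewhere. These vectors are sorted, and $|a|^2\le J+1$.

The Gilbert–Varshamov bound gives $e^{Jh/8}$ bit strings at mutual Hamming distance at least $Jh/4$. Their vectors are at distance at least $\sqrt J/(8h)$, and so are $\rho$-separated after division by $\sqrt{J+1}$.

**Upper bound.** Put $J=\lfloor\log_2s\rfloor+1$. A sorted vector in the unit ball satisfies $\sum_j2^ja_{2^j}^2\le2$. The integers $m_j=\lceil J2^ja_{2^j}^2\rceil$ therefore sum to at most $3J$, and there are at most $2^{4J}$ choices for them.

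On the $j$-th dyadic range, $a$ is $\sqrt{m_j/(J2^j)}$ times a monotone sequence in $[0,1]$. Approximating each such sequence to root-mean-square error $\rho/4$ approximates $a$ to within $\rho/2$. Rounding gives a net of size $\binom{2^j+4k}{4k}$ for this range. There is also one of size $e^{Ck}$, since monotone functions into $[0,1]$ have $L^2$-entropy at most $C/\varepsilon$ under every probability measure [9, Theorem 2.7.5]. Use the first net when $2^j\le k$ and the second otherwise. The logarithms of their sizes sum to at most $C\Lambda(s,\rho)$. ∎

### B.3 Primitive actions

A closed group $G\le O(B)$ is *primitive* if it permutes no orthogonal decomposition of $B$ into two or more nonzero subspaces.

**Lemma 4.** *For primitive $G$, one of $B\otimes\mathbb C$ or $B$ with a suitable complex structure has a decomposition $W=W_1\otimes\dots\otimes W_t$ with the following properties.*

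- *Apart from at most one factor of dimension two, each $W_j$ is an irreducible module of a group $\Gamma_j\le O(B)$ that acts only on that factor.*
- *Each $\Gamma_j$ is a simple factor of $G^0$, or finite quasisimple, or has a central subgroup with finite abelian quotient.*
- *Each $g\in G$ permutes the $\Gamma_j$ by conjugation. It acts by the corresponding permutation of factors and a tensor product of maps that are all unitary or all antiunitary.*

*Proof.* A unital real $*$-algebra on $B$ normalized by $G$ is simple, because $G$ permutes its minimal central projections. We build a list of commuting groups permuted by $G$, beginning with the central torus and the simple factors of $G^0$.

Let $\mathcal R$ be the algebra generated by the current list, $\mathcal U$ its group of orthogonal elements, and $Z$ the orthogonal elements of its center. Let $H$ be the centralizer of $\mathcal R$ in $G\mathcal U$. The group $H/Z$ is finite, since $G^0\subset\mathcal U$.

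If $H\ne Z$, choose a minimal nontrivial $G$-invariant subgroup $A/Z$ of $H/Z$. It is characteristically simple. If it is abelian, add $A$ to the list. Otherwise, it is a product of nonabelian simple groups. Add the commutator subgroups of their preimages, which are commuting finite quasisimple groups. In both cases $\mathcal R$ grows, so eventually $H=Z$.

By the Skolem–Noether theorem, an element of $G$ fixing the center of $\mathcal R$ acts on $\mathcal R$ as an element of $\mathcal U$ does. Since $H=Z$, it belongs to $\mathcal R$. There are now two cases.

- If the center is $\mathbb R$, then $G\subset\mathcal R$, so $B$ is irreducible over $\mathcal R$. Take $W=B\otimes\mathbb C$.
- If the center is $\mathbb C$, a subgroup of index at most two lies in $\mathcal R$. So $B$ has at most two irreducible summands over $\mathcal R$. Take $W=B$.

In both cases, $W$ consists of at most two copies of one irreducible module of the product of the listed groups. It is therefore a tensor product, with the multiplicity space as one factor. Since $G$ permutes the algebras $\mathrm{End}(W_j)$, it acts as stated. Finally, discard the factors of dimension one. ∎

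Write $w_j=\dim W_j$, and let $H_j$ be the normalizer of the image of $\Gamma_j$ in $U(W_j)$. For the multiplicity factor, take $H_j=U(2)$.

**Lemma 5.** *The group $H_j$ has the following size.*

| $W_j$ | $\alpha_j$ | $\beta_j$ |
|---|---|---|
| natural | $\dim\Gamma_j+1\le w_j^2$ | $Cw_j^2$ |
| quadratic | $\dim\Gamma_j+1\le Cw_j$ | $Cw_j$ |
| deleted permutation | $1$ | $Cw_j\log w_j$ |
| any other | $Cw_j^{2/3}$ | $Cw_j$ |

*Proof.* We use two published facts.

1. If a nonabelian finite simple group $T$ has a nontrivial irreducible projective representation of degree $w$, then $\log|T|\le Cw$, except for deleted permutation modules. Also, $|\mathrm{Aut}\,T|\le|T|^2$. See [4, Lemmas 14, 15, 17].
2. A nontrivial irreducible representation of a classical Lie algebra of rank $r$ that is neither natural nor quadratic has dimension at least $cr^3$. This is a standard consequence of Weyl's dimension formula; see also [8, Theorem 5.1] in large characteristic.

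If $\Gamma_j$ is finite quasisimple, then $H_j/U(1)$ embeds in the automorphism group of its simple quotient, and the first fact applies.

Suppose $\Gamma_j$ has finite abelian image $A$ modulo scalars. Its nonscalar elements are traceless, so $|A|=w_j^2$. An element of $H_j/U(1)$ is determined, up to $|A|$ choices, by the automorphism it induces on $A$. Hence $\log|H_j/U(1)|\le C\log^2w_j$.

If $\Gamma_j$ is connected and simple, then $U(1)\Gamma_j$ has index at most six in $H_j$. The natural and quadratic representations are 2-Lipschitz, which gives their rows. Otherwise $\dim\Gamma_j\le Cw_j^{2/3}$, by the second fact and the bounded dimension of the exceptional groups. Every element is $\exp X$ with all roots of $X$ at most $2\pi$ in absolute value. The weights are connected by root steps and sum to zero, so $\|X\|\le2\pi w_j$ on $W_j$. This gives an $\varepsilon$-net of $\Gamma_j$ with $(Cw_j/\varepsilon)^{\dim\Gamma_j}$ elements. ∎

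Fixing the permutation of factors and approximating each factor to within $\varepsilon/t$ shows that $G$ has size

$$\Big(\sum_j\alpha_j,\ \ C\sum_j(\beta_j+\alpha_j\log 2t)\Big).\tag{2}$$

If $t\ge2$, the centralizer in $G$ of one $\Gamma_j$ satisfies the same bound with that index omitted.

**Lemma 6.** *Every primitive $G\le O(B)$ has a sorting frame of size $s_B\ge1$ and a number $h_B\ge0$ such that the action is $(h_B,\min\{1,h_B/s_B^2\})$-spread and one of the following holds. In the last three cases, $d\ge9$.*

- **(O)** $\dim B\le C(h_B+s_B)$.
- **(N)** *$B=\mathbb F^{d\times b}$ with $b\le d$. A simple factor of $G^0$, normalized by $G$, acts as the classical group on the left. Moreover, $s_B=b$ and $b^2\le C(h_B+s_B)$.*
- **(P)** *$B=\mathbb F^{d\times b}$ with $9\le b\le d$. Two simple factors of $G^0$ act as the classical groups on the left and right, and $s_B=b$.*
- **(Q)** *$B$ is a quadratic module of a simple factor of $G^0$, and $s_B=\lfloor d/2\rfloor$. In this case put $b=d$.*

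In (P) and (Q) there are no further simple factors, since the commutant of the named ones is commutative.

*Proof.* **Frames.** A single unit vector is always a sorting frame. In (N), (P) and (Q), the group preserves singular values. Indeed, outer automorphisms come from $O(d)$ or complex conjugation, an exchange of two factors comes from the adjoint, and orthogonal maps commuting with the left factor are right multiplications by unitaries.

Use the diagonal matrix units in (N) and (P). In (Q), use disjoint diagonal blocks $2^{-1/2}\left(\begin{smallmatrix}0&1\\ \pm1&0\end{smallmatrix}\right)$. These are sorting frames, because for all signs

$$\Big\langle gv_i,\sum_j\pm v_j\Big\rangle\le\|v_i\|_{\rm nuclear}\,\Big\|\sum_j\pm v_j\Big\|_{\rm op}=1.$$

**Corners.** Write $w=\dim W$, so that $\dim B\in\{w,2w\}$. If $W_j$ is natural, then $B=\mathbb F^{d\times b}$ as a module of $\Gamma=\Gamma_j$, with $d\ge w_j/2$ and $w/(2w_j)\le b\le2w/w_j$. Let $R$ be the centralizer of $\Gamma$ in $G$. For $d\ge9$, the group $\Gamma R$ has index at most $2t$.

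Let $E$ consist of the matrices supported in the first $a$ rows. It is preserved by $R$. The $a\times a$ corner of a unitary is a contraction, hence a convex combination of unitaries. Comparing inner products gives

$$d_{\Gamma R}(x,y)\ge d_{U(a,\mathbb F)R}(x,y)\qquad(x,y\in E).\tag{3}$$

For $a=\min\{d,b\}$, we have $\dim U(a,\mathbb F)\le\frac34\dim E$.

**Reduction to sequences.** If no absolute constants work, choose a sequence of actions whose $i$-th member fails with $C=i$ and $\eta=1/i$. Then $w\to\infty$. It suffices to find a subsequence on which fixed constants work.

Order $w_1\ge w_2\ge\cdots$, with $w_2=1$ if $t=1$. Put $w'=w/w_1$ and $w''=w'/w_2$, so that $t\le2+\log_2w''$. Passing to subsequences, we may assume that the types of $W_1,W_2$ are constant and that each quantity considered is bounded or tends to infinity.

If $w_1$ is bounded, (2) and Lemma 2 give (O) with $h_B=\dim B$. So assume $w_1\to\infty$. We treat Case 1 first and exclude it from the later cases.

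**Case 1: $W_1$ is a deleted permutation module and $w'\le\log w_1$.** Here $G$ normalizes $\Gamma_1=\mathrm{Alt}(d)$. Thus

$$B=\Big\{(y_1,\dots,y_d)\in Y^d:\sum y_i=0\Big\},\qquad G\le\mathrm{Sym}(d)\times O(Y),$$

with $b=\dim Y\le2\log d$. Fix a unit vector $e\in Y$. The vectors $2^{-1/2}(e_{2i-1}-e_{2i})\otimes e$ form a sorting frame of size $\lfloor d/2\rfloor$, by duality of $\sum|y_i|$ and $\max|y_i|$. If $b$ is bounded, (O) holds with $h_B=0$.

Otherwise put $\delta=b/d$, and let $a\in\mathbb R^d$ be an arithmetic progression with sum zero and norm one. Choose $2^{(d-1)(b-1)}$ points $z$ in the unit ball of $B\cap(e^\perp)^d$, at mutual distance greater than $1/2$. Consider the points $a\otimes e+\delta z$.

By (1), each is within $\delta/4$ mod $\mathrm{Sym}(d)$ of at most $(Cb)^d$ of them. Using a $(\delta/32)$-net of $O(Y)$, each is within $\delta/16$ mod $G$ of at most $(Cb)^d(Cd)^{b^2}=e^{o(db)}$ of them. Greedy selection gives (O) with $h_B=db$, since $\delta\asymp h_B/s_B^2$.

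**Case 2: $w'$ is bounded.** The group $G$ normalizes $\Gamma_1$. If $W_1$ is natural, (N) holds with $h_B=0$. If it is quadratic and $B$ is irreducible under $\Gamma_1$, then (Q) holds with $h_B=0$. Otherwise (2) gives size $((\frac12+o(1))\dim B,O(w))$, and Lemma 2 gives (O).

**Case 3: $w'\to\infty$, and either $w''\to\infty$ or $W_2$ is not natural.** The factors $j\ge2$ contribute $o(w_2w')$ to both entries of (2). Indeed, they contribute $O(tw_2^2\log2t)$ in general, and $O(w_2\log w_2)$ when $w''$ is bounded.

If $W_1$ is not natural, $G$ has size $(o(w),O(w))$, giving (O).

If $W_1$ is natural, apply (3) with $a=\min\{d,b\}$. Since $\dim E\ge w_2w'/4$, Lemma 2 applies to $U(a,\mathbb F)R$. The index $2t$ is negligible, so the action is $(ab,1)$-spread. If $b>d$, this gives (O). If $b\le d$, no other factor is conjugate to $\Gamma_1$, since that would force $w_2=w_1$ and $w''\to\infty$. This gives (N).

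**Case 4: $w''$ is bounded, $w_2\to\infty$, and $W_2$ is natural.** If $W_1$ is not natural, apply (3) to $\Gamma_2$ with $a=\min\{d,b\}$. Now $\dim E\ge w/4$ and $R$ has size $(o(w),O(w))$, giving (O).

Suppose both factors are natural, with parameters $(d,\mathbb F)$ and $(d',\mathbb F')$, ordered so that $fd^2\ge f'd'^2$. Then

$$B=\mathbb R^d\otimes\mathbb R^{d'}\otimes Y,$$

where $Y$ is a module over $\mathbb F\otimes_{\mathbb R}\mathbb F'$ of bounded real dimension $y$. If $y=f=f'$, we have (P) with $h_B=0$.

Otherwise $y^2\ge2ff'$, because $y$ is a common multiple of $f,f'\in\{1,2,4\}$. Use (3) with $a=\lfloor d'\sqrt{f'/f}\rfloor$. Then

$$\dim E=yad'\ge(\sqrt2-o(1))f'd'^2,$$

while $U(a,\mathbb F)R$ has size $((1+o(1))f'd'^2,O(d'^2))$. By Lemma 2 the action is $(b^2,1)$-spread, where $b=yd'/f$. If $b>d$, this gives (O). If $b\le d$, the two factors are not isomorphic, and we have (N). ∎

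### B.4 Blocks that share a factor

Return to an arbitrary closed $G\le O(V)$. Choose an orthogonal decomposition permuted by $G$, with the largest possible number $m$ of nonzero summands. We call these summands *blocks*. The stabilizer of a block acts primitively on it, since a finer decomposition could be transported along its orbit. Let $K\supset G^0$ be the subgroup preserving every block.

Apply Lemma 6 to one block in each orbit and transport the result to the others. Each group element sends a block to a single block. The union of the frames is therefore a sorting frame for $G$, of size

$$s=\sum_Bs_B\ge m.$$

A block of type (N), (P) or (Q) is *attached* to the simple factors of $G^0$ named in its description. Its *width* is $b\le3s_B$, and $b(I)$ denotes the total width of a set $I$ of blocks.

Fix a factor $\Gamma$ with attached blocks, and let $\mathbb F^d$ be its natural module. Regard these blocks as matrices with $d$ rows, taking adjoints when $\Gamma$ is a right factor. A subgroup of index at most four in $K$ induces inner automorphisms on $\Gamma$. Each of its elements acts on these blocks by

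$$X\mapsto\sigma XU_B,\tag{4}$$

where $\sigma$ and $U_B$ are unitary, and $\sigma$ is the same for all the blocks.

**Lemma 7.** *Let $I,I'$ be disjoint sets of blocks attached to $\Gamma$, with $b(I)\ge b(I')=j$, and put $\nu=\min\{d,b(I)\}$. If $j$ exceeds an absolute constant, the action of $K$ on the sum of these blocks is $(\nu j,\min\{1,j/\nu\})$-spread.*

*Proof.* It suffices to treat the subgroup acting as in (4).

**Packets.** Let $N$ be the largest even integer at most $\nu$, and $r$ the largest even integer at most $\min\{N/2,j\}$. Each block of $I'$ has width at most $\min\{\nu,j\}\le Cr$. We can therefore form $t$ disjoint subsets of $I'$, each of total width at least $r$, with $rt\ge cj$. Within each subset, and within $I$, concatenate the matrices horizontally.

Such a concatenation $X$ can realize $XX^*=A$ whenever $A$ is real positive semidefinite, has rank at most the total width, and has nonzero eigenvalues of even multiplicity. For rectangular blocks this is immediate. A quadratic block realizes $A$ on its own, using a real orthogonal conjugate of a matrix built from the $2\times2$ blocks in the proof of Lemma 6.

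**The family.** In $I$, fix an anchor $X_0$ with

$$X_0X_0^*=A=\mathrm{diag}(a_1,\dots,a_N,0,\dots,0),\qquad a_i=\lceil i/2\rceil/N.$$

There are $e^{Nr/2}$ orthogonal projections of rank $r$ in $\mathbb R^N$ at mutual Frobenius distance at least $c\sqrt r$ [10]. By the Gilbert–Varshamov bound, there are $e^{cNrt}$ tuples $(P_1,\dots,P_t)$ of such projections at mutual distance greater than $8\eta\sqrt{rt}$, for an absolute $\eta\le1/2$. For each tuple choose $X_l$ in the $l$-th subset with $X_lX_l^*=P_l$, and form the point

$$N^{-1/2}X_0\ \oplus\ \delta(rt)^{-1/2}(X_1,\dots,X_t).$$

All these points lie within $\delta$ of a common center of norm at most one.

**Counting neighbors.** Fix the tuple $(P_l)$. If the point of $(P_l')$ is within $\eta\delta$ of its orbit, then some unitary $\sigma$ satisfies

$$\|\sigma A-A\sigma\|_F\le\delta\sqrt N,\qquad\sum_l\|\sigma P_l\sigma^*-P_l'\|_F^2\le4\eta^2rt.\tag{5}$$

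Put $\omega_{ik}=1+(a_i-a_k)^2/\delta^2$, so that $\sum_i\omega_{ik}^{-1}\le C(1+\delta N)$. The $N\times N$ corner of $\sigma$ belongs to

$$\mathcal T=\Big\{T:\ \|T\|_{\rm op}\le1,\ \sum_{i,k}\omega_{ik}|T_{ik}|^2\le2N\Big\}.$$

Write $P_l=Y_lY_l^\top$ with $Y_l\in\mathbb R^{N\times r}$, and let $Y=[Y_1,\dots,Y_t]$ have rows $y_k$. For a standard Gaussian matrix $\Xi$ over $\mathbb F$, Cauchy–Schwarz gives

$$\mathbb E\sup_{T\in\mathcal T}\langle TY,\Xi\rangle\le\sqrt{2N}\Big(4\sum_{i,k}\frac{|y_k|^2}{\omega_{ik}}\Big)^{1/2}\le C\sqrt{N(1+\delta N)\,rt}.$$

Sudakov's inequality [11, §7.4] says that a set of Gaussian width $w$ has an $\varepsilon$-net of size at most $e^{Cw^2/\varepsilon^2}$. So $\mathcal TY$ has an $\eta\sqrt{rt}$-net of size at most $e^{CN(1+\delta N)}$.

Since $TP_lT^*=(TY_l)(TY_l)^*$, each net point and (5) determine $(P'_l)$ to within $4\eta\sqrt{rt}$. Each net point thus accounts for at most one tuple. Take $\delta$ to be a small absolute multiple of $\min\{1,j/\nu\}$. For large $j$, the exponent $CN(1+\delta N)$ is at most half of $cNrt$, and greedy selection finishes the proof. ∎

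Let $b_1\ge b_2\ge\cdots$ be the widths of the blocks attached to $\Gamma$, with sum $\Sigma$. Define

$$h_\Gamma=\min\{d,\Sigma\}\,(\Sigma-b_1).$$

**Lemma 8.** $\displaystyle q\le C\Big(s+\sum_Bh_B+\sum_\Gamma h_\Gamma\Big)$.

*Proof.* We construct a subspace of at most this dimension that meets every orbit. Let $u(\Gamma)$ count the (Q) blocks of $\Gamma$ and the (P) blocks of which it is the right factor. These all have width $d$. Say that $\Gamma$ *owns* the (N) and (P) blocks of which it is the left factor.

**First step.** Each factor with $u(\Gamma)=1$ normalizes its one counted block. For a (P) block, make $X^*X$ diagonal. For a (Q) block, use the spectral theorem, or the Takagi or Youla decomposition, to make $X$ block diagonal with blocks of size at most two. No other simple factor disturbs these conditions.

**Second step.** Each factor with $u(\Gamma)=0$ moves its widest block into the first $b_1$ rows, and its other blocks into the first $\min\{d,\Sigma\}$ rows. If the widest block has type (P) and its right factor has $u=1$, its columns are already orthogonal, and we make it diagonal as well.

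Conditions on row supports are preserved by everything commuting with $\Gamma$. Only attached factors act on (P) and (Q) blocks. Hence all these normalizations hold simultaneously.

**Counting.** The remaining dimensions are as follows.

- A block of type (O) contributes at most $C(h_B+s_B)$.
- If $u(\Gamma)\ge1$, the blocks owned by $\Gamma$ contribute at most $4d(\Sigma-d)=4h_\Gamma$ in total.
- If $u(\Gamma)=0$, its blocks other than the widest contribute at most $4h_\Gamma$ in total. A widest block of type (N) contributes at most $4b_1^2\le C(h_B+s_B)$.
- Each remaining block is counted by $u(\Gamma')$ for some $\Gamma'$, with natural module of dimension $d'$ over its field. If $u(\Gamma')=1$, the block contributes $O(s_B)$. Otherwise, the remaining blocks counted by $u(\Gamma')$ contribute at most $4u(\Gamma')d'^2\le8h_{\Gamma'}$ in total. ∎

### B.5 Proof of Proposition 2

Use the frame from B.4, and suppose $s<c_0q$. We choose $c_0$ last; the other constants do not depend on it. By Lemma 8, either $\sum_Bh_B\ge cq$ or $\sum_\Gamma h_\Gamma\ge cq$.

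**Disjoint units.** We form disjoint sets of blocks, called units, each with a value $h_u$. In the first case, the units are the individual blocks, with values $h_B$.

In the second case, distribute the blocks attached to each $\Gamma$ alternately into two sets, in order of decreasing width. The larger total width is at least $\Sigma/2$, and the smaller is at least $(\Sigma-b_1)/2$. Assign every (P) block independently and uniformly to one of its two factors, and every (N) or (Q) block to its only factor.

With probability at least $1/4$, both sets of $\Gamma$ retain at least half their width. The product $\nu j$ of Lemma 7 for the retained sets is then at least $h_\Gamma/16$. Fix an assignment for which these products sum to at least $\sum h_\Gamma/64$. The retained blocks of each factor form a unit, with value $\nu j$.

In both cases $\sum_uh_u\ge c_2q$ for an absolute $c_2$. Put $s_u=\sum_{B\in u}s_B$, and discard the empty units and those with $h_u<c_2qs_u/(2s)$. The rest have total value $h\ge c_2q/2$ and satisfy

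$$\frac{h_u}{s_u}\ge\frac{c_2}{2c_0},\qquad\frac{h_u}{s_u^2}\ge\frac{c_2q}{2s^2}.$$

In the second case $\nu\le3s_u$, so $j$ is large when $c_0$ is small, and $j/\nu\ge h_u/(9s_u^2)$. By Lemmas 1, 6 and 7, the action of $K$ on every remaining unit is $(h_u,\delta_0)$-spread.

**Assembly.** Scale the separated family of each unit by $\sqrt{h_u/h}$, and take the product of these families. It lies in a ball of radius $\delta_0$ whose center has norm at most one. Two points that differ on units of total value at least $h/2$ are $c\delta_0$-separated mod $K$.

There are at most $s$ units. The fraction of points agreeing with a given point on units of total value more than $h/2$ is therefore at most $2^se^{-ch}$. For small $c_0$, greedy selection shows that $K$ is $(q,\delta_0)$-spread, with an absolute constant $\eta$.

**All smaller radii.** Lemmas 1 and 3, together with $m\le s$ and $s\delta_0\le q/s$, give for every $J\ge1$

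$$\log P_G\big((\eta/20)^J\delta_0/8\big)\ge\eta qJ-s\log\big(C(1+q/s)\big).$$

For small $c_0$, the right side is at least $\eta qJ/2$. Given $\rho\le c_1\delta_0$, take the largest $J$ for which the radius on the left is at least $\rho$. ∎

### B.6 Proof of Theorem 1

Let $Gy$ be an orbit of maximal dimension. A point of any orbit that is nearest to $y$ is orthogonal to $T_y(Gy)$. So a subspace of dimension $q$ meets every orbit, and volume comparison in it gives the upper bound. The claim about signed permutations is part of Proposition 1.

For the lower bound, take $\rho_0\le\min\{c_1,1/12\}$, put $k=\lceil1/\rho\rceil$, and let $s$ be as in Proposition 2. We may assume $c_1\le1/2$. If $s\ge c_0q$, Proposition 1 suffices. So assume $s<c_0q$.

If $\rho\le c_1\delta_0$, then $\delta_0/\rho\ge\max\{2,1/(q\rho)\}$, because $\delta_0\ge1/q$. Hence

$$\Lambda(q,\rho)\le q\log\big(e(1+k/q)\big)\le Cq\log(\delta_0/\rho),$$

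and Proposition 2 applies.

If $\rho>c_1\delta_0$, then $\delta_0=q/s^2$ and $k\le Cs^2/q$. Thus $q/k\le C(s/k)^2$ and $s/k\ge c$. It follows that

$$\Lambda(q,\rho)\le k\log\big(e(1+q/k)\big)\le Ck\log(1+s/k)\le C\Lambda(s,\rho),$$

and Proposition 1 applies. ∎

### B.7 Proof of Theorem 2

**(a)** Take points $\theta_1,\dots,\theta_P$ that are $4\rho$-separated mod $G$, with $P=P_G(4\rho)$. For small $\rho$, we have $P\ge16$ and $\log P\ge c\Lambda(q,\rho)$. The functions

$$\psi_j(\theta)=\min\big\{1,\ (2-d_G(\theta,\theta_j)/\rho)_+\big\}$$

are invariant, $(1/\rho)$-Lipschitz and disjointly supported. For $z\in\{0,1\}^P$, put $\ell(\theta,z)=1-\max_jz_j\psi_j(\theta)$.

Let $\tau=\frac14\min\{1,\sqrt{\log P/n}\}$. Under $\mathcal D_j$, let the coordinates of $z$ be independent with mean $1/2$, except that coordinate $j$ has mean $1/2+\tau$. Then $L_{\mathcal D_j}$ takes its minimum value $1/2-\tau$ throughout the $\rho$-neighborhood of $\theta_j$. It is at least $1/2$ wherever $\psi_j=0$.

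The KL divergence of $\mathcal D_j^n$ from the uniform distribution is at most $4n\tau^2\le\frac14\log P$. By Fano's inequality, for some $j$ we have $\psi_j(\hat\theta)=0$ with probability at least $1/2$ under $\mathcal D_j$. The expected excess loss is then at least $\tau/2$.

For the second claim, apply this to the rule that minimizes $L^\rho_{\mathcal S}$ over $\theta_1,\dots,\theta_P$. It satisfies $\mathbb E L^\rho_{\mathcal S}(\hat\theta)\le\mathbb E L^\rho_{\mathcal S}(\theta_j)=1/2-\tau$.

**(b)** Partition $\mathcal M$ into at most $P=P_G(\rho/2)$ cells of $d_G$-diameter at most $\rho$. In each cell, choose a point $\theta^*$ whose population loss is within $1/n$ of the supremum over that cell. These points do not depend on the sample.

By Hoeffding's inequality and a union bound, with probability at least $1-\delta$, every $\theta$ and the point $\theta^*$ of its cell satisfy

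$$L_{\mathcal D}(\theta)\le L_{\mathcal D}(\theta^*)+\frac1n\le L_{\mathcal S}(\theta^*)+\frac1n+\sqrt{\frac{\log(P/\delta)}{2n}}.$$

Invariance gives $L_{\mathcal S}(\theta^*)\le L_{\mathcal S}^\rho(\theta)$, and Theorem 1 gives $\log P\le C\Lambda(q,\rho)$. ∎
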